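# Sharp Worst-Case Error Bounds for Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference has strong optimization guarantees when the target is log-concave. Much less is known about how well the optimum reproduces the target's mean and covariance, unless the target is nearly Gaussian or symmetric. We determine the worst-case errors, up to universal constants, for every dimension $d$ and condition number $\kappa\ge2$. The variance in a given direction can be underestimated by a factor of $d^2\log(1+\kappa/d^2)$. Contrary to the usual intuition, it can also be overestimated, by a factor of $\min\{\kappa,d^2/\log(2d)\}$. The squared error of the mean, in posterior standard deviations, can reach $d\min\{\kappa,d\}$. No larger errors are possible. Without any assumption on conditioning we also find the exact constants: the worst overestimation factor is $(1+o(1))d^2/\log d$, and the worst mean error is $(2+o(1))d$ standard deviations.

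## 1 Introduction

Bayesian analyses are usually reported through posterior means and variances. Gaussian variational inference (VI) estimates both by fitting the Gaussian closest to the posterior in Kullback–Leibler (KL) divergence. A guarantee for this method has two parts: (1) the optimizer finds the best Gaussian, and (2) the best Gaussian has roughly the right moments. For log-concave targets, the first part is well understood (Challis and Barber, 2013; Domke, 2020; Lambert et al., 2022; Diao et al., 2023; Park et al., 2026).

The second part has remained open for this class. Blei et al. (2017) list the statistical accuracy of VI among the open problems of the field, and the answers obtained since require the target to be nearly Gaussian or symmetric. Even the direction of the error is unclear. VI is widely expected to underestimate variances, and the familiar exceptions involve mixtures, so one might hope that log-concavity limits overestimation to a constant factor.

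In this paper, we determine the worst-case accuracy of Gaussian VI for log-concave targets. Each entry below is both an upper and a lower bound, with the middle column stated up to universal constants.

| Worst case | Condition number $\kappa\ge 2$ | No conditioning assumption |
|---|---|---|
| Variance overestimation factor | $\min\{\kappa,\ d^2/\log(2d)\}$ | $(1+o(1))\,d^2/\log d$ |
| Variance underestimation factor | $d^2\log(1+\kappa/d^2)$ | $\infty$ |
| Squared standardized mean error | $d\min\{\kappa,d\}$ | $(4+o(1))\,d^2$ |

Our analysis has three ingredients. First, optimality bounds a scale-free quantity, the average of the potential under the approximation. Second, we convert this bound into bounds on moments, using inequalities for sublevel sets together with the tails of the approximation. Third, we show that in high dimensions the target and its approximation can occupy nearly disjoint regions. We can then reshape the target, preserving log-concavity, without moving the approximation. All proofs are in Appendix A.

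## 2 Preliminaries

**Log-concave targets.** Let $\mathcal P_d$ be the set of densities $\pi\propto e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex and of at most polynomial growth. Let $\mathcal P_d(\kappa)$ be the subset for which $\nabla V$ is Lipschitz and $A\preceq\nabla^2V\preceq\kappa A$ almost everywhere for some $A\succ0$. Up to a linear change of variables, this is the usual class of smooth, strongly log-concave targets.

We write $X\sim\pi$, with mean $m$ and covariance $\Sigma$. Let $x_*$ minimize $V$ and put $\bar V=V-V(x_*)$. Throughout, $Z$ is a standard Gaussian of the appropriate dimension, $\varphi$ is the standard normal density, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

**Gaussian variational inference.** The variational approximation $\hat\pi=N(\hat m,\hat\Sigma)$ minimizes $\mathrm{KL}(\cdot\,\|\,\pi)$ over Gaussians. Equivalently, $(\hat m,\hat\Sigma^{1/2})$ minimizes the convex, coercive function
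$$(b,C)\mapsto \mathbb E V(b+CZ)-\log\det C,\qquad C\succ0 .$$
The minimizer is unique, because this function is strictly convex in $C$ and analytic in $b$. By the first-order conditions (Opper and Archambeau, 2009), $\hat\pi=N(0,I)$ if and only if
$$\mathbb E\,\nabla V(Z)=0,\qquad \mathbb E\,[\nabla V(Z)Z^\top]=I. \tag{1}$$
When $\nabla V$ is Lipschitz, the second condition reads $\mathbb E\nabla^2V(Z)=I$. We call $V$ *standardized* if (1) holds.

**Error measures.** We study
$$\mathrm{Over}(\pi)=\sup_{u\ne0}\frac{u^\top\hat\Sigma u}{u^\top\Sigma u},\qquad \mathrm{Under}(\pi)=\sup_{u\ne0}\frac{u^\top\Sigma u}{u^\top\hat\Sigma u},\qquad \mathrm{Mean}(\pi)=\sup_{u\ne0}\frac{\langle u,\hat m-m\rangle^2}{u^\top\Sigma u}.$$
These quantities, and both classes of targets, are invariant under invertible affine maps. We may therefore always standardize $V$.

### 2.1 Previous work on the accuracy of variational approximations

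**Nearly Gaussian and symmetric targets.** Katsevich and Rigollet (2024) bound the mean and covariance errors for regular posteriors based on many more than $d^2$ observations. Margossian and Saul (2025) show that suitable symmetries force exact recovery of the mean and the correlation matrix. For Gaussian targets, factorized approximations underestimate all marginal variances (Margossian and Saul, 2023). Turner and Sahani (2011) observe that the tendency of VI to be too narrow has exceptions. None of these results covers general log-concave targets.

**Bounds from the condition number.** For $\pi\in\mathcal P_d(\kappa)$,
$$(\kappa A)^{-1}\preceq\Sigma\preceq A^{-1},\qquad (\kappa A)^{-1}\preceq\hat\Sigma\preceq A^{-1}. \tag{2}$$
The bounds on $\Sigma$ are the Cramér–Rao and Brascamp–Lieb (1976) inequalities. Those on $\hat\Sigma$ follow from (1), and versions of them appear in the optimization analyses cited above. Hence both variance ratios are at most $\kappa$, and a similarly standard argument gives $\mathrm{Mean}\le4\kappa d$. To our knowledge, these were the best bounds available for the whole class, and it was not known when they are tight. All three grow linearly in $\kappa$.

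## 3 Error bounds via sublevel sets

We start with the observation that both distributions live where the potential is within $O(d)$ of its minimum. Bounds like the second one are standard (e.g., Bobkov and Madiman, 2011).

**Lemma 1.** *Let $\pi\in\mathcal P_d$. (a) If $V$ is standardized, then $\mathbb E\bar V(Z)\le d$. (b) In all cases, $\mathbb E\bar V(X)^2\le d(d+1)$.*

These bounds carry no information about scale. The next lemma supplies it, by comparing sublevel sets with moments.

**Lemma 2.** *Let $\pi\in\mathcal P_d$, let $u$ be a unit vector, and let $T=\langle u,X\rangle$ have mean $\mu$ and variance $\sigma^2$. For $b\ge0$, define the interval $I_b=\{\langle u,x\rangle:\bar V(x)\le b\}$ and put $\alpha=d+b$. Let $t_*=\langle u,x_*\rangle$. Then:*

*(a) $(t-\mu)^2\le\alpha(\alpha+2)\sigma^2$ for all $t\in I_b$;*

*(b) $\sigma^2\ge |I_b|^2/\{2(\alpha+2)^2\}$;*

*(c) $\mathbb E(T-t_*)^2\le(d^2+d+1)\max_{t\in I_1}(t-t_*)^2$.*

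Part (a) is an analogue of the bound $\sqrt{d(d+2)}$ on the radius of an isotropic convex body (Kannan et al., 1995). The inequality behind (a) and (b) is a form of the generalized unimodality of Olshen and Savage (1970).

**Theorem 3** (Upper bounds). *For every $\pi\in\mathcal P_d$,*
$$\mathrm{Mean}(\pi)\le4d(d+1),\qquad \mathrm{Over}(\pi)\le\inf_{L>0}\frac{(2d+2+9Le^{L^2/2})^2}{2L^2}.$$
*If $\pi\in\mathcal P_d(\kappa)$, then also $\mathrm{Mean}(\pi)\le4\kappa d$ and $\mathrm{Over}(\pi)\le\kappa$, and $R=\mathrm{Under}(\pi)$ satisfies*
$$R\le\kappa,\qquad R\le(4d+1)^2\{12+8\log(\kappa/R)\}.$$

**Remark.** The Laplace approximation has no comparable guarantee for variances. In one dimension, let $V''=\kappa$ on a very short interval around the mode and $V''=1$ elsewhere, or the reverse. The Laplace variance is then wrong by a factor close to $\kappa$, in either direction.

## 4 Targets that attain the bounds

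### 4.1 Finite condition number

Our examples amplify a small one-dimensional bias.

**Lemma 4.** *There is a smooth standardized potential $v$ on $\mathbb R$, with $0.9\le v''\le1.1$, such that the density proportional to $e^{-v}$ has mean $\mu_0\in(0,1/2)$.*

Take $n=d-1$ independent coordinates $y_i$ with potential $v$, and let $s=n^{-1/2}\sum_iy_i$. Then $s$ is of order $1$ under the approximation and of order $\sqrt d$ under the target. We couple a further coordinate $t$ to $s$ through convex terms that are active only far from the origin. These terms barely affect (1), but they determine the target's distribution of $t$.

**Proposition 5** (Overestimated variance). *For all $d\ge1$ and $\kappa\ge2$, some $\pi\in\mathcal P_d(\kappa)$ has $\mathrm{Over}(\pi)\gtrsim\min\{\kappa,d^2/\log(2d)\}$.*

**Proposition 6** (Misplaced mean). *For all $d\ge1$ and $\kappa\ge2$, some $\pi\in\mathcal P_d(\kappa)$ has $\mathrm{Mean}(\pi)\gtrsim d\min\{\kappa,d\}$.*

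In both examples, two walls form a wedge in the $(t,s)$ plane. The approximation sits in the wide part, while the target is pressed into the tip.

**Proposition 7** (Underestimated variance). *For all $d\ge1$ and $\kappa\ge2$, some $\pi\in\mathcal P_d(\kappa)$ has $\mathrm{Under}(\pi)\gtrsim d^2\log(1+\kappa/d^2)$.*

Here the added term cancels, in the target's region, the slope that confines $t$ in the approximation's region. All three targets are products of a Gaussian and $O(d)$ log-concave functions of linear predictors, as in a generalized linear model.

### 4.2 Exact constants

Reaching the constants in Theorem 3 requires a different construction, based on the contrast between the $\ell_\infty$ and $\ell_2$ norms.

**Proposition 8** (Extremal targets). *As $d\to\infty$, there are targets in $\mathcal P_d$ with $\mathrm{Over}\ge(1-o(1))d^2/\log d$, and targets in $\mathcal P_d$ with $\mathrm{Mean}\ge(4-o(1))d^2$. The former can be chosen invariant under all coordinate sign changes.*

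For the sign-invariant targets, VI recovers the mean and the correlation matrix exactly while making the largest possible overestimate of a variance. Combining Theorem 3 with Propositions 5–8 gives our main result.

**Theorem 9.** *Uniformly in $d\ge1$ and $\kappa\ge2$,*
$$\sup_{\mathcal P_d(\kappa)}\mathrm{Over}\asymp\min\Big\{\kappa,\frac{d^2}{\log(2d)}\Big\},\qquad \sup_{\mathcal P_d(\kappa)}\mathrm{Under}\asymp d^2\log\Big(1+\frac\kappa{d^2}\Big),\qquad \sup_{\mathcal P_d(\kappa)}\mathrm{Mean}\asymp d\min\{\kappa,d\}.$$
*Moreover, as $d\to\infty$,*
$$\sup_{\mathcal P_d}\mathrm{Over}=(1+o(1))\frac{d^2}{\log d},\qquad \sup_{\mathcal P_d}\mathrm{Mean}=(4+o(1))d^2 .$$

**Remark.** Every target we construct has $\hat\pi=N(0,I)$. The lower bounds therefore also hold for Gaussian VI with diagonal covariance.

**Remark.** By Lemma 2(a) with $b=0$, the mode is always within $\sqrt{d(d+2)}$ standard deviations of the mean. Asymptotically, the variational mean can be twice that far away.

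## 5 Conclusion

The worst-case covariance error of Gaussian VI has two regimes. Up to $\kappa\approx d^2$, ignoring a logarithm, it is as large as the condition number permits, in both directions. Beyond that point, overestimation saturates and underestimation grows only logarithmically. The mean error saturates earlier, at $\kappa\approx d$. These are worst-case statements: we have not optimized the constants for finite $\kappa$, and particular posteriors may be approximated far better.

## Appendix A: Proofs

A density in $\mathcal P_d$ has exponential tails, and $\nabla V$ exists almost everywhere and has polynomial growth. So if a vector field $G$ is locally Lipschitz, and $G$ and its derivative have polynomial growth, then
$$\mathbb E\operatorname{div}G(X)=\mathbb E\langle\nabla V(X),G(X)\rangle. \tag{3}$$
We also use Prékopa's theorem that marginals of log-concave functions are log-concave.

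### A.1 Proof of Lemma 1

By convexity, $\bar V(x)\le\langle\nabla V(x),x-x_*\rangle$. The right side has expectation $d$ under $N(0,I)$, by (1), which proves (a). It also has expectation $d$ under $\pi$, by (3), so $\mathbb E\bar V(X)\le d$. Applying (3) to $G(x)=\bar V(x)(x-x_*)$ gives
$$\mathbb E\bar V(X)^2\le\mathbb E[\bar V(X)\langle\nabla V(X),X-x_*\rangle]=d\,\mathbb E\bar V(X)+d\le d(d+1).\qquad\square$$

### A.2 Proof of Lemma 2

Let $\bar V(x_0)\le b$ and $t=\langle u,x_0\rangle$. Convexity gives $\langle\nabla V(x),x_0-x\rangle\le V(x_0)-V(x)\le b$. For $\psi\ge0$, applying (3) to $G(x)=\psi(\langle u,x\rangle)(x_0-x)$ therefore yields
$$\mathbb E[\psi'(T)(t-T)]\le\alpha\,\mathbb E\psi(T)\qquad\text{for all }t\in I_b. \tag{4}$$

(a) Translate so that $t=0$, and take $\psi(T)=(T-\mu-\mu/\alpha)^2$. Then (4) reads $2\mu^2/\alpha-2\sigma^2\le\alpha\sigma^2+\mu^2/\alpha$, which is the claim.

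(b) Translate so that $I_b=[-L,L]$. Let $c_1$ be the median of $T$ and let $c_2=\mu$. For $k\in\{1,2\}$, we then have $\mathbb E[\operatorname{sign}(T-c_k)|T-c_k|^{k-1}]=0$. Apply (4) with $\psi=(T-c_k)_+^k$ and $t=L$, then with $\psi=(c_k-T)_+^k$ and $t=-L$. Adding the two inequalities gives
$$kL\,\mathbb E|T-c_k|^{k-1}\le(\alpha+k)\,\mathbb E|T-c_k|^k .$$
The case $k=1$ shows that $\mathbb E|T-\mu|\ge\mathbb E|T-c_1|\ge L/(\alpha+1)$. The case $k=2$ then gives $\sigma^2\ge2L^2/\{(\alpha+1)(\alpha+2)\}$, which implies (b).

(c) By convexity, $\bar V\le1$ at the point $x_*+(X-x_*)/\max\{1,\bar V(X)\}$. Hence
$$|T-t_*|\le\max\{1,\bar V(X)\}\max_{t\in I_1}|t-t_*|.$$
Square this inequality and apply Lemma 1(b). $\square$

### A.3 Proof of Theorem 3

**Bounds linear in $\kappa$.** The variance bounds follow from (2). For the mean, change variables so that $A=I$. Then $|x-x_*|^2\le\langle\nabla V(x),x-x_*\rangle$. The right side is affine invariant and has expectation $d$ under both $\pi$ and $\hat\pi$. Thus $|m-\hat m|\le2\sqrt d$, and $\Sigma\succeq I/\kappa$ gives $\mathrm{Mean}\le4\kappa d$.

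For the rest of the proof, $V$ is standardized.

**The mean.** By Jensen's inequality and Lemma 1(a), $\bar V(0)\le d$. Lemma 2(a) with $b=d$ and $t=0$ gives $\mathrm{Mean}\le2d(2d+2)$.

**Overestimation.** Fix a unit vector $u$ and write $Z=Z_1u+Z^\perp$. The function $g(t)=\mathbb E\bar V(tu+Z^\perp)$ is convex. By (1), Jensen's inequality and Lemma 1(a),
$$\mathbb Eg'(Z_1)=0,\qquad \mathbb E[Z_1g'(Z_1)]=1,\qquad g(0)\le d, \tag{5}$$
where $g'$ is the right derivative.

Put $k=g'-g'(0)$. This function is nondecreasing, $zk(z)\ge0$, and $\mathbb E[Z_1k(Z_1)]=1$. Since $\mathbb E[Z_1;Z_1>L]=\varphi(L)$, it follows that $|k(\pm L)|\le1/\varphi(L)$ for every $L>0$. Splitting at $|Z_1|=1$ gives
$$|g'(0)|=|\mathbb Ek(Z_1)|\le1/\varphi(1)+1\le6.$$
Hence $|g'|\le9e^{L^2/2}$ on $[-L,L]$, and $g(\pm L)\le b:=d+9Le^{L^2/2}$.

Because $g(t)$ is an average of $\bar V$ over the hyperplane $\langle u,x\rangle=t$, we have $\pm L\in I_b$. Lemma 2(b) now gives $u^\top\Sigma u\ge2L^2/(d+b+2)^2$, as required.

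**Underestimation.** Let $u$ be a unit vector with $\Sigma u=Ru$, and let $T$ and $\mu$ be as in Lemma 2. Define the seminorm $N(x)=\mathbb E|\langle\nabla V(Z),x\rangle|$ and the random variable
$$D=V(0)-V(Z)+\langle\nabla V(Z),Z\rangle .$$
Convexity gives $D\ge0$, and (1) with Jensen's inequality gives $\mathbb ED\le d$. For every $x$,
$$\langle\nabla V(Z),x\rangle\le V(x)-V(0)+D\le\bar V(x)+D.$$
The left side has mean zero and the right side is nonnegative, so $N(x)\le2\{\bar V(x)+d\}$. Since $Ru=\mathbb E[(T-\mu)X]$, the Cauchy–Schwarz inequality and Lemma 1(b) yield
$$R\,N(u)\le\mathbb E[|T-\mu|\,N(X)]\le2\big\{\sqrt{d(d+1)}+d\big\}\sqrt R\le(4d+1)\sqrt R .$$
Let $g$ be as above and put $a=\mathbb E|g'(Z_1)|\le N(u)$. Then $R\le(4d+1)^2a^{-2}$.

It remains to bound $a^{-2}$. We control a moment of a tilted measure through its Rényi 2-divergence from a reference with known tails, as in Huggins et al. (2020), who build on Bolley and Villani (2005). By (2), $A\preceq\Sigma^{-1}$, so $0\le g''\le\kappa\,u^\top Au\le\kappa/R$. Also $\mathbb Eg''(Z_1)=1$, by (5). The Gaussian Poincaré inequality gives
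$$\mathbb Eg'(Z_1)^2\le\mathbb Eg''(Z_1)^2\le\kappa/R.$$
The probability density $\eta=|g'|\varphi/a$ therefore satisfies
$$\mathrm{KL}(\eta\|\varphi)\le\log\int\eta^2/\varphi\le\log\{\kappa/(Ra^2)\}.$$
By (5), $\int|z|\,\eta(z)\,dz\ge1/a$. The Donsker–Varadhan inequality, with $\mathbb Ee^{Z_1^2/4}=\sqrt2$, now gives
$$a^{-2}\le\int z^2\eta(z)\,dz\le4\log(\kappa/R)+4\log a^{-2}+2\log2 .$$
Using $4\log y\le y/2+4.4$, we obtain $a^{-2}\le12+8\log(\kappa/R)$. $\square$

### A.4 Proof of Lemma 4

Let $p(y)=\cos y-\sin y+e^{-1/2}(y+y^2/2)$. Direct calculation gives
$$|p''|\le3,\qquad \mathbb Ep'(Z)=\mathbb Ep''(Z)=0,\qquad \mathbb E[p(Z)p'(Z)]=\tfrac12e^{-1}-e^{-2}>0.$$
So $v(y)=y^2/2+\varepsilon p(y)$ is standardized. Gaussian integration by parts gives
$$\mathbb E[Ze^{-\varepsilon p(Z)}]=-\varepsilon\,\mathbb E[p'(Z)e^{-\varepsilon p(Z)}]=\varepsilon^2\,\mathbb E[p(Z)p'(Z)]+O(\varepsilon^3).$$
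Any sufficiently small $\varepsilon\in(0,1/30]$ works. We fix one, so that $\mu_0$ is a universal constant. $\square$

### A.5 A common construction for Propositions 5–7

Let $n=d-1$ and $s=n^{-1/2}\sum_iy_i$. In this construction we assume $d\ge d_0$, for a sufficiently large universal constant $d_0$.

If the $y_i$ are independent with potential $v$, then $s$ has a density proportional to $e^{-F}$, with $0.9\le F''\le1.1$. The lower bound is Prékopa's theorem, applied after removing $0.45s^2$ from the potential. The upper bound holds because $F''$ equals the conditional mean of the second derivative of the potential in the direction of $s$, minus a conditional variance.

Let $M$ minimize $F$. Then $0.9\,\mathbb E(s-M)^2\le\mathbb E[F'(s)(s-M)]=1$, so $|M-\mu_0\sqrt n|\le1.1$. Consequently
$$\mu_0\sqrt d/2\le M\le\sqrt d .$$

Let $h$ be a standardized potential on $\mathbb R$, and let $P$ be a convex function on $\mathbb R^2$ with Lipschitz gradient. Define
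$$Q(z)=\langle\mathbb E\nabla P(Z),z\rangle+\tfrac12z^\top\mathbb E[\nabla^2P(Z)]z,$$
$$V(t,y)=\sum_{i=1}^nv(y_i)+h(t)+(P-Q)(t,s). \tag{6}$$
Under $N(0,I_d)$, the pair $(t,s)$ is standard Gaussian, so $V$ satisfies (1) exactly. In each application we check that $V$ is strongly convex, which gives $\hat\pi=N(0,I)$. Under $\pi$, the pair $(t,s)$ has the two-dimensional potential
$$W(t,s)=F(s)+h(t)+P(t,s)-Q(t,s).$$
We write $T$ for the coordinate $t$ under $\pi$.

### A.6 Proofs of Propositions 5 and 6

Suppose first that $d<d_0$ or $\kappa<4$. A Gaussian target has $\mathrm{Over}=1$. The potential $\sum_{i=1}^dv(x_i)$ has condition number below $2$ and $\mathrm{Mean}\ge0.9\mu_0^2d$. These examples suffice in this range.

Otherwise, put $L=4\sqrt{\log d}$ and use (6) with $h(t)=t^2/2$ and
$$P=\tfrac\lambda2\{(\ell_1)_+^2+(\ell_2)_+^2\},\qquad \ell_1=(t-\tau)+\omega(s-M/2),\qquad \ell_2=-(t-\tau)+\omega(s-M/2).$$
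The parameters are as follows.

- For Proposition 5: $\tau=0$, $\omega=2L/M$ and $\lambda=\min\{\kappa/4,\ M^4/(1600L^2)\}$.
- For Proposition 6: $\tau=M/10$, $\omega=1$ and $\lambda=\min\{\kappa/4,\ M^2/2500\}$.

In both cases $\omega\le1$ and $1\le\lambda\le d^2$.

**Conditioning.** Each $\ell_i(Z)$ has mean at most $-L$ and variance at most $2$. Thus $\mathbb P(\ell_i(Z)>0)$ and $\mathbb E\,\ell_i(Z)_+$ are at most $e^{-L^2/4}=d^{-4}$. Both $|\nabla Q(0)|$ and $\|\nabla^2Q\|$ are therefore at most $3d^{-2}$. It follows that $0.8I\preceq\nabla^2V\preceq(1.1+2\lambda)I$, so the condition number is at most $4\lambda\le\kappa$.

**Both walls are active at the mode.** Let $z_*=(t_*,s_*)$ minimize $W$, and put $a_i=\lambda\,\ell_i(z_*)_+$. We claim that
$$a_1,a_2\ge2\sqrt\lambda. \tag{7}$$
The function $W$ is $0.8$-strongly convex and $|\nabla W(0)|\le1.1M+1$. Hence $|z_*|\le2M$, and $e=\nabla Q(z_*)$ has norm at most $1$. The first-order conditions are
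$$t_*+a_1-a_2=e_1,\qquad F'(s_*)+\omega(a_1+a_2)=e_2 .$$
If $s_*\le3M/4$, then $\omega(a_1+a_2)\ge0.9M/4-1\ge M/5$. Otherwise $a_1+a_2\ge\lambda(\ell_1+\ell_2)(z_*)\ge\lambda\omega M/2$. So in either case
$$a_1+a_2\ge\min\{M/(5\omega),\ \lambda\omega M/2\}. \tag{8}$$

For Proposition 5, $W$ is even in $t$, so $t_*=0$ and $a_1=a_2$. The right side of (8) is $\min\{M^2/(10L),\lambda L\}\ge4\sqrt\lambda$, which proves (7).

For Proposition 6, (8) gives $a_1+a_2\ge M/5$. If $t_*>\tau$, then $a_1\ge a_2$ and so $e_1>\tau>1$, which is impossible. Hence $t_*\le\tau$ and
$$0\le a_2-a_1=t_*-e_1\le\tau+1.$$
It follows that $a_2\ge a_1\ge M/20-1/2\ge M/25\ge2\sqrt\lambda$, which proves (7). Moreover $2\lambda(\tau-t_*)=a_2-a_1\le\tau+1$, so $t_*\ge(\tau-1)/2$.

**Concentration.** Since $\nabla W(z_*)=0$, the difference $W(z)-W(z_*)$ is the Bregman divergence of $W$ at $z_*$. The function $F+h-Q$ is convex, so this difference is at least the Bregman divergence of either wall $\frac\lambda2(\ell_i)_+^2$.

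Write $\Delta_i=\ell_i(z)-\ell_i(z_*)$. By (7), the divergence of the $i$th wall equals $\lambda\Delta_i^2/2$ when $|\Delta_i|\le2/\sqrt\lambda$, and it increases as $\Delta_i$ moves away from zero. So $W(z)-W(z_*)\le1$ forces $|\Delta_i|\le\sqrt{2/\lambda}$ for both $i$. Since $t-t_*=(\Delta_1-\Delta_2)/2$, Lemma 2(c) in dimension two gives
$$\mathbb E(T-t_*)^2\le14/\lambda .$$

For Proposition 5, we conclude that $\mathrm{Over}\ge\lambda/14\gtrsim\min\{\kappa,d^2/\log d\}$. For Proposition 6, we have $\mathbb ET\ge t_*-\sqrt{14}\gtrsim M$, so $\mathrm{Mean}\gtrsim M^2\lambda\gtrsim d\min\{\kappa,d\}$. $\square$

### A.7 Proof of Proposition 7

If $\kappa<100$, a Gaussian target suffices, so assume $\kappa\ge100$. For $L,R\ge1$, define
$$h(t)=\frac{t^2}{2R}+ct+\frac\beta2(-t-L)_+^2,\qquad \beta=\frac{1-1/R}{\mathbb P(Z>L)},\qquad c=\beta\,\mathbb E(Z-L)_+ .$$
This potential is standardized. We have $0\le c\le\mathbb E[Z-L\mid Z>L]\le1/L$ and $\beta\le1/\varphi(L+1)\le3e^{2L^2}$. Let $A=\operatorname{diag}(1/R,I_{d-1})$.

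**Bounded dimension.** For $d<d_0$, take $V=h(t)+|y|^2/2$ with $R=L^2=\frac13\log(\kappa/4)$. The condition number relative to $A$ is at most $1+\beta R\le4e^{3L^2}=\kappa$. Also $h\ge-c^2R/2\ge-1/2$, while $h(0)=0$ and $h(L)\le3/2$. Lemma 2(b), in dimension one with $b=2$, gives $\mathrm{Under}\ge L^2/50\gtrsim\log\kappa$, which suffices.

**Large dimension.** For $d\ge d_0$, assume $R\le M^4L^2/400$, so that $c\sqrt R\le M^2/20$. Put $w=M/4$ and $\Delta=M^2/20$, and define
$$H(r)=\int_0^r\min\{1,x_+/\Delta\}\,dx.$$
This function is convex and vanishes for $r\le0$. It satisfies $H(r)\ge r-\Delta/2$, with equality for $r\ge\Delta$. Use (6) with
$$P=H(\ell),\qquad \ell=\ell_0-M^2/16,\qquad \ell_0=ws-ct .$$
Then $Q=q_1\ell_0+q_2\ell_0^2/2$, where $0\le q_1,q_2\le\mathbb P(\ell(Z)>0)\le e^{-M^2/40}$.

In the coordinates $(t,y)$, we have $\nabla\ell\,\nabla\ell^\top\preceq2\operatorname{diag}(c^2,w^2I_n)\preceq M^4A$. Thus $\nabla^2Q\preceq A/4$ and $\nabla^2P\preceq\operatorname{diag}(1,2.5I_n)$, and so
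$$A/2\preceq\nabla^2V\preceq(4+\beta)R\,A .$$
The condition number is therefore at most $8e^{2L^2}R$.

Let $s_1$ minimize $F(s)+ws$. Then $0.72M\le s_1\le M$, so $\ell(t,s_1)\ge M^2/10-ct\ge\Delta$ for $0\le t\le\sqrt R$. Put $J=1+(s-s_1)^2+t^2/R$. Since $\ell_0^2\le M^4J$, we have $|Q|\le J/4$.

Using $H(\ell)\ge\ell-\Delta/2$ and dropping the last term of $h$, the terms $\pm ct$ cancel and we get
$$W(t,s)\ge F(s)+ws+\frac{t^2}{2R}-\frac{M^2}{16}-\frac\Delta2-Q(t,s).$$
Equality holds on the segment $[0,\sqrt R]\times\{s_1\}$. Let $C_0=F(s_1)+ws_1-M^2/16-\Delta/2$. Everywhere,
$$W\ge C_0+0.45(s-s_1)^2+t^2/(2R)-J/4\ge C_0-1/4,$$
while $W\le C_0+1$ on the segment. Lemma 2(b), in dimension two with $b=2$, gives $\mathrm{Under}\ge\operatorname{Var}T\ge R/72$.

It remains to choose the parameters.

- If $\kappa\le e^3d^2$, take $L=1$ and $R=\min\{\kappa/60,\ M^4/400\}$.
- If $\kappa>e^3d^2$, take $L^2=\frac13\log(\kappa/d^2)$ and $R=M^4L^2/400$.

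In both cases $8e^{2L^2}R\le\kappa$ and $R\gtrsim d^2\log(1+\kappa/d^2)$. $\square$

### A.8 Proof of Proposition 8

Fix $\delta\in(0,1/8)$ and let $n=d-1\to\infty$. Implicit constants in this proof may depend on $\delta$. Put
$$\zeta=\mathbb E\|Z\|_\infty\ \ (Z\in\mathbb R^n),\qquad L^2=2(1+\delta)\log n,\qquad \theta=1-\frac1{\log n},\qquad \rho(r)=2+\frac2\delta(1-r).$$
Recall that $\zeta\to\infty$, that $\zeta\le\sqrt{2\log(2n)}$, and that $\mathbb E\|Z\|_\infty^2\le\zeta^2+1$. Define
$$U(r,y)=\theta n\max\Big\{\frac{\|y\|_\infty}\zeta,\ \delta+(1-2\delta)r\Big\}+n\Big(\frac{|y|}{\sqrt n}-\rho(r)\Big)_+ .$$
This function is jointly convex, and it is nondecreasing in $r$. With $\Lambda=L/\delta$ and $t_0=\Lambda-L$, we obtain two convex functions:
$$U_{\rm var}(t,y)=U\Big(\frac{|t|}L,y\Big),\qquad U_{\rm mean}(t,y)=U\Big(\frac{t_0-t}\Lambda,y\Big)+n^2(t-t_0)_+ .$$

**Standardization.** Let $\tilde U$ be either function. For standard Gaussian $(t,y)$, put
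$$b=\mathbb E\,\partial_t\tilde U,\qquad h_1=\mathbb E[t\,\partial_t\tilde U],\qquad h_2=\mathbb E\langle y,\nabla_y\tilde U\rangle/n .$$
Since $\tilde U$ is invariant under permutations and sign changes of $y$, the function
$$V=\tilde U-bt+(1-h_1)t^2/2+(1-h_2)|y|^2/2$$
satisfies (1).

On the open set $\Omega=\{|t|<L,\ \|y\|_\infty>(1-\delta)\zeta,\ |y|<2\sqrt n\}$, we have $\tilde U=\theta n\|y\|_\infty/\zeta$. For large $n$, each condition on $y$ fails with probability at most $e^{-n^\delta}$. Since $\varphi(L)\le n^{-1-\delta}$, it follows that
$$\mathbb E[(1+|t|)\mathbf 1_{\Omega^c}]=O(n^{-1-\delta}).$$
The $t$-derivative of the term involving $U$ is $O(n)$ and vanishes on $\Omega$. The extra term in $U_{\rm mean}$ contributes $O(n^2\varphi(t_0))=o(1)$ to $b$ and $h_1$, because $t_0\ge2L$. Thus $b,h_1=o(1)$, and $b=0$ for $U_{\rm var}$ by symmetry.

Next, $\langle y,\nabla_y\tilde U\rangle/n$ equals $\theta\|y\|_\infty/\zeta$ on $\Omega$. It always lies between $0$ and $\|y\|_\infty/\zeta+|y|/\sqrt n$, which is bounded in $L^2$. By Cauchy–Schwarz, $h_2=\theta+O(n^{-1/2})$, so $0<1-h_2=o(1)$. For large $n$, the potential $V$ is therefore strongly convex, $\pi\in\mathcal P_d$, and $\hat\pi=N(0,I)$.

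**Integrating out $y$.** Define
$$\Phi_n(r)=-\frac1n\log\int e^{-U(r,y)-(1-h_2)|y|^2/2}\,dy,$$
which is convex by Prékopa's theorem. We claim that for $|r|\le\delta/2$,
$$\Phi_n(r)\to\Phi(r):=\delta+(1-2\delta)r-\log\{\rho(r)\sqrt{2\pi e}\}. \tag{9}$$

Write $\rho=\rho(r)\ge2$, and let $B$ be the Euclidean ball of radius $\rho\sqrt n$, so that $\operatorname{vol}(B)^{1/n}\to\rho\sqrt{2\pi e}$. To bound the integral above, drop the quadratic term, replace the maximum in $U$ by its second argument, and use
$$\int e^{-n(|y|/\sqrt n-\rho)_+}dy=\operatorname{vol}(B)\int_0^\infty ne^{-nx}(1+x/\rho)^n\,dx\le2\operatorname{vol}(B).$$

To bound it below, restrict to $B'=B\cap\{\|y\|_\infty\le\delta\zeta/2\}$. On this set the exponent is $-n\{\delta+(1-2\delta)r+o(1)\}$. Fix $\varepsilon>0$. Choose a truncated Gaussian density $f$ with bounded support, second moment below $\rho^2$, and entropy above $\log(\rho\sqrt{2\pi e})-\varepsilon$. By the law of large numbers and $\zeta\to\infty$, a sample from $f^{\otimes n}$ satisfies
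$$y\in B',\qquad \prod_if(y_i)\le(\rho\sqrt{2\pi e})^{-n}e^{\varepsilon n}$$
with probability tending to one. Hence $\operatorname{vol}(B')\ge\frac12(\rho\sqrt{2\pi e})^ne^{-\varepsilon n}$ for large $n$. This proves (9).

When convex functions converge pointwise to a differentiable function on an open interval, their one-sided derivatives converge locally uniformly. So for each fixed $x$,
$$n\{\Phi_n(x/n)-\Phi_n(0)\}\to ax,\qquad a:=\Phi'(0)=1-2\delta+\frac1{1+\delta}\ge2-3\delta . \tag{10}$$

**The variance.** For $U_{\rm var}$, the variable $nT/L$ has density proportional to
$$\exp\big[-n\{\Phi_n(|x|/n)-\Phi_n(0)\}-(1-h_1)(Lx/n)^2/2\big].$$
By (10), this converges to $e^{-a|x|}$. By convexity and $a>1$, it is at most $e^{-|x|}$ for large $n$. Dominated convergence gives $\operatorname{Var}T\sim2L^2/(an)^2$, and hence
$$\mathrm{Over}\ge(1-o(1))\frac{a^2}{4(1+\delta)}\cdot\frac{d^2}{\log d}.$$
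This target is invariant under all coordinate sign changes.

**The mean.** For $U_{\rm mean}$, put $q(t)=(1-h_1)t^2/2-bt$. The variable $n(t_0-T)/\Lambda$ has density proportional to
$$\exp\big[-n\{\Phi_n(x/n)-\Phi_n(0)\}-n\Lambda(-x)_+-\{q(t_0-\Lambda x/n)-q(t_0)\}\big].$$
Since $\Lambda^2/n\to0$, this converges to $e^{-ax}\mathbf 1\{x\ge0\}$. By convexity of $\Phi_n$ and $q$, it is again at most $e^{-|x|}$ for large $n$. Thus $\mathbb ET\sim t_0=(1-\delta)\Lambda$ and $\operatorname{Var}T\sim\Lambda^2/(an)^2$, so
$$\mathrm{Mean}\ge(1-o(1))(1-\delta)^2a^2d^2 .$$

Since $a\to2$ as $\delta\to0$, letting $\delta$ tend to zero slowly with $d$ proves both claims. $\square$

### A.9 Proof of Theorem 9

The lower bounds are Propositions 5–8. The upper bounds on $\mathrm{Mean}$ are stated in Theorem 3.

For $\mathrm{Over}$, choose $L$ in Theorem 3 so that $Le^{L^2/2}=d/\log(2d)$. Then $L^2=(2+o(1))\log d$, and the bound is $(1+o(1))d^2/\log d$. It is finite for every $d$, so it is $\lesssim d^2/\log(2d)$ uniformly. We combine this with $\mathrm{Over}\le\kappa$.

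Finally, let $R=\mathrm{Under}(\pi)$. If $R\le d^2$, then $R\le\min\{\kappa,d^2\}\lesssim d^2\log(1+\kappa/d^2)$. Otherwise $\kappa\ge R>d^2$, and Theorem 3 gives
$$R\lesssim d^2\{1+\log(\kappa/d^2)\}\lesssim d^2\log(1+\kappa/d^2).\qquad\square$$
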